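\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\qmf}{\mathfrak{q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\e}{\epsilon}

\title{A short proof of the optimality of Marton's inner bound for two classes of product broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geng, Gohari, Nair and Yu proved that Marton's inner bound is the capacity region, with common and private messages, of reversely semi-deterministic and of reversely more capable products of two discrete memoryless broadcast channels. They also showed that the UV outer bound is loose for a channel of the first kind. We give a shorter proof of these results. It rests on one identity: for the messages and receivers that occur in the converse, the error made in single-letterizing a mutual information is the sum of a term that depends only on the message and a term that depends only on the receiver. From this we obtain (i) their outer bound for product channels, by adding four inequalities, (ii) both capacity regions, by substitution, and (iii) the gap in their example, a sum capacity of $8/3$ against a UV sum rate of at least $44/15$, without a min-max theorem, a factorization theorem or an optimization over auxiliary random variables.
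\end{abstract}

\section{Introduction}

A sender reaches two receivers through a pair of broadcast channels that operate in parallel, and the two channels favor different receivers. Which rates can be supported?

The broadcast channel was introduced by Cover \cite{cov72}, and El Gamal \cite{elg80} answered this question when the two components are degraded in opposite directions. Geng, Gohari, Nair and Yu \cite{ggny} answered it for reversely semi-deterministic and for reversely more capable components. In both cases Marton's inner bound \cite{mar79} is tight. They also found a channel of the first kind for which the UV outer bound \cite{nae07} is not. Marton's bound is now known to be suboptimal for some channels \cite{hll26}. The general capacity formula of \cite{sas26} has auxiliary alphabets that cannot be bounded, and we do not use it.

We know of two proofs of the converse for these product channels. The original one \cite{ggny} manipulates the $n$-letter expressions constraint by constraint and single-letterizes each result. The other specializes an outer bound of Gohari and Nair \cite[Theorem 8]{gon22}, which applies to all broadcast channels and involves two auxiliary receivers and six auxiliary random variables. The example in \cite{ggny} has a separate analysis. It uses a min-max theorem, the factorization of a weighted sum rate, the multi-letter limit of Marton's bound, and an explicit optimization by symmetrization. The outcome of that optimization is used again in \cite{gln26}.

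In this paper we single-letterize only once, and keep the error exactly. The error terms then cancel or have the right sign in every constraint. The example reduces to two inequalities between the entropies of three bits.

\subsection{Preliminaries}

All alphabets are finite and logarithms are to base two. A code of length $n$ for a memoryless channel $\qmf(y,z|x)$ maps independent uniform messages $M_0,M_1,M_2$, of rates $R_0,R_1,R_2\ge0$, to an input block $\bX$. One receiver estimates $(M_0,M_1)$ from its output block $\bY$, and the other estimates $(M_0,M_2)$ from $\bZ$. The capacity region is the closure of the set of rate triples for which the error probability can be made to vanish as $n\to\infty$. Auxiliary random variables always satisfy the Markov chain $(U,V,W)\to X\to(Y,Z)$.

\emph{Inner bound} (Marton \cite{mar79}, with a common message; see \cite{gep80} and \cite[Chapter 8]{elk11}): For every $p(u,v,w,x)$, the capacity region contains the triples with
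\begin{equation}\label{eq:marton}
\begin{aligned}
R_0&\le\min\{I(W;Y),I(W;Z)\},\\
R_0+R_1&\le I(U,W;Y),\\
R_0+R_2&\le I(V,W;Z),\\
R_0+R_1+R_2&\le\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\end{aligned}
\end{equation}
This is the only coding theorem that we use.

\emph{Outer bound} (UV outer bound \cite{nae07}): For $R_0=0$, this is the union over $p(u,v,x)$ of the pairs with
\begin{equation}\label{eq:uv}
\begin{gathered}
R_1\le I(U;Y),\qquad R_2\le I(V;Z),\\
R_1+R_2\le\min\{I(U;Y)+I(X;Z|U),\ I(V;Z)+I(X;Y|V)\}.
\end{gathered}
\end{equation}

\subsubsection{Classes of product channels and notation}

\begin{definition}
The \emph{product} $\qmf_1\times\qmf_2$ has input $X=(X_1,X_2)$, outputs $Y=(Y_1,Y_2)$ and $Z=(Z_1,Z_2)$, and law $\qmf_1(y_1,z_1|x_1)\qmf_2(y_2,z_2|x_2)$. Up to the order of the components, it is
\begin{itemize}
\item \emph{reversely semi-deterministic} if $Y_1$ is a function of $X_1$ and $Z_2$ is a function of $X_2$;
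\item \emph{reversely more capable} if $I(X_1;Z_1)\ge I(X_1;Y_1)$ for every $p(x_1)$ and $I(X_2;Y_2)\ge I(X_2;Z_2)$ for every $p(x_2)$.
\end{itemize}
\end{definition}

Given a product law $p_1(w_1,u_1,v_1,x_1)p_2(w_2,u_2,v_2,x_2)$, write $W=(W_1,W_2)$, $U=(U_1,U_2)$ and $V=(V_1,V_2)$. Information quantities then split over the components, as in $I(U;Y|W)=I(U_1;Y_1|W_1)+I(U_2;Y_2|W_2)$. We abbreviate
\begin{align*}
\mu&=\min\{I(W;Y),I(W;Z)\},\\
\alpha_j&=I(U_j;Y_j|W_j)+I(X_j;Z_j|U_j,W_j),\\
\beta_j&=I(V_j;Z_j|W_j)+I(X_j;Y_j|V_j,W_j).
\end{align*}

\subsection{Organization and summary of results}

Section \ref{sec:uv} proves the identity (Lemma \ref{le:split}), derives four inequalities from it (Claim \ref{cl:four}), and shows that the UV outer bound is loose (Claim \ref{cl:uv}). Section \ref{sec:cap} obtains the outer bound for product channels (Claim \ref{cl:outer}) and the two capacity regions (Theorems \ref{th:sd} and \ref{th:mc}). The Appendix recalls the usual cardinality argument. Claims \ref{cl:uv} and \ref{cl:outer} and Theorems \ref{th:sd} and \ref{th:mc} are, in this order, Claims 3 and 4 and Theorems 2 and 3 of \cite{ggny}. The further results of \cite{ggny} on weighted sum rates and randomized time division are neither used nor reproved.

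Several ingredients are borrowed. The auxiliary random variables in the converse, the substitutions in Marton's bound, and the example with its UV test distribution come from \cite{ggny}. Exchanging one output letter at a time is the telescoping form \cite{kra11} of the Csisz\'ar sum identity \cite{csk78}. Comparing both receivers with a third one is the idea of \cite{gon22}. Cross, Li and Smith \cite{cls17} study, in a related spirit, which linear entropy expressions single-letterize under a fixed choice of auxiliaries. Our contribution is the decomposition in Lemma \ref{le:split}, the converse by addition that it allows, and the direct evaluation of the example.

\section{The UV outer bound is loose}\label{sec:uv}

We begin with an arbitrary product channel and compute the error of single-letterization. We then bound the rates of a code, and apply the bound to the example.

\subsection{The error of single-letterization}

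Fix a code of length $n$ for $\qmf_1\times\qmf_2$. List the $n$ uses of $\qmf_1$ and then the $n$ uses of $\qmf_2$, and let $X(t),Y(t),Z(t)$ be the input and outputs of the $t$-th use, $1\le t\le2n$. Put
\begin{align*}
\bT^k&=\big(Y(1),\dots,Y(k),Z(k+1),\dots,Z(2n)\big),\qquad 0\le k\le 2n,\\
S(t)&=\big(Y(1),\dots,Y(t-1),Z(t+1),\dots,Z(2n)\big).
\end{align*}
The blocks $\bT^k$ lead from $\bT^0=\bZ$ to $\bT^{2n}=\bY$. Halfway, $\bT^n$ is the output block of the mixed receiver $(Y_1,Z_2)$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $t_1=Q$ and $t_2=n+Q$. For $j=1,2$, let $p_j$ be the law of
\[
W_j=(M_0,S(t_j),Q),\qquad U_j=M_1,\qquad V_j=M_2,\qquad X_j=X(t_j).
\]
By memorylessness, $(Y(t_j),Z(t_j))$ given these four variables has law $\qmf_j(\cdot,\cdot|X_j)$. We keep only the two laws $p_1$ and $p_2$, and evaluate all single-letter quantities under their product. Block variables and single-letter variables are matched as follows:
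\[
\begin{array}{c|cccc}
\bK&M_0&(M_0,M_1)&(M_0,M_2)&\bX\\ \hline
K&W&(U,W)&(V,W)&X
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\bT&\bZ&\bT^n&\bY\\ \hline
T&Z&(Y_1,Z_2)&Y
\end{array}
\]

\begin{lemma}\label{le:split}
There are numbers $c(T)\ge0$ and $d(K)\ge0$, with $d(X)=0$, such that for all $K$ and $T$ in these tables
\begin{equation}\label{eq:split}
\tfrac1n I(\bK;\bT)=I(K;T)-c(T)-d(K).
\end{equation}
\end{lemma}

\begin{proof}
Fix $K$, let $T^k(t)$ be the $t$-th entry of $\bT^k$, and consider
\[
D_k=H(\bT^k|\bK)-\sum_{t=1}^{2n}H\big(T^k(t)\,\big|\,\bK,S(t)\big).
\]
Up to the order of the entries, $\bT^{k-1}=(S(k),Z(k))$ and $\bT^k=(S(k),Y(k))$. So in passing from $k-1$ to $k$, the first term and the sum both change by $H(Y(k)|\bK,S(k))-H(Z(k)|\bK,S(k))$. Hence $D_k$ does not depend on $k$, and we call its value $n\,d(K)$. Taking $k=2n$ gives
\[
n\,d(K)=\sum_{t=1}^{2n}\Big[H\big(Y(t)\,\big|\,\bK,Y(1),\dots,Y(t-1)\big)-H\big(Y(t)\,\big|\,\bK,S(t)\big)\Big]\ge0 .
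\]
For $\bK=\bX$ both entropies in the bracket equal $H(Y(t)|X(t))$, so $d(X)=0$.

For $k\in\{0,n,2n\}$, the sum in $D_k$ equals $nH(T|K)$. This is the definition of $p_1$ and $p_2$ when $K\ne X$, and follows from memorylessness when $K=X$. Thus
\[
\tfrac1nH(\bT|\bK)=H(T|K)+d(K).
\]
Subadditivity and concavity of entropy give $\frac1nH(\bT)=H(T)-c(T)$ for some $c(T)\ge0$. Subtracting proves \eqref{eq:split}.
\end{proof}

\subsection{Four inequalities and a bound on the sum rate}

Take a sequence of codes of rates $(R_0,R_1,R_2)$ with vanishing error probability. By Fano's inequality, $H(M_0,M_1|\bY)$ and $H(M_0,M_2|\bZ)$ are at most $n\e_n$, where $\e_n\to0$.

\begin{claim}\label{cl:four}
For the code of length $n$ and each $J\in\{Z,(Y_1,Z_2),Y\}$,
\begin{align}
R_0&\le\mu-d(W)+\e_n,\label{eq:f0}\\
R_1&\le I(U;Y|W)+d(W)-d(U,W)+\e_n,\label{eq:f1}\\
R_2&\le I(V;Z|W)+d(W)-d(V,W)+\e_n,\label{eq:f2}\\
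0&\le I(X;J|W)-I(U;J|W)-I(V;J|W)+d(U,W)+d(V,W)-d(W).\label{eq:f3}
\end{align}
\end{claim}

\begin{proof}
Let $\bJ$ be the block that matches $J$. Since the messages are independent,
\begin{gather*}
n(R_0-\e_n)\le\min\{I(M_0;\bY),I(M_0;\bZ)\},\\
n(R_1-\e_n)\le I(M_1;\bY|M_0),\qquad n(R_2-\e_n)\le I(M_2;\bZ|M_0),\\
I(M_1;\bJ|M_0)+I(M_2;\bJ|M_0)\le I(M_1,M_2;\bJ|M_0)\le I(\bX;\bJ|M_0).
\end{gather*}
Each conditional term has the form $I(\bK;\bT)-I(M_0;\bT)$. By Lemma \ref{le:split} it equals $n[I(K;T|W)+d(W)-d(K)]$, since $c(T)$ cancels. Together with $d(X)=0$, this gives \eqref{eq:f1}--\eqref{eq:f3}. In the first line, apply the lemma and drop $c(Y)$ and $c(Z)$ to get \eqref{eq:f0}.
\end{proof}

When \eqref{eq:f0}--\eqref{eq:f3} are added, every $d$ cancels. Apart from $\mu+3\e_n$, component $j$ contributes
\[
I(U_j;Y_j|W_j)+I(V_j;Z_j|W_j)+I(X_j;J_j|W_j)-I(U_j;J_j|W_j)-I(V_j;J_j|W_j),
\]
which is $\alpha_j$ if $J_j=Z_j$ and $\beta_j$ if $J_j=Y_j$. The three choices of $J$ therefore give
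\begin{equation}\label{eq:sum}
R_0+R_1+R_2\le\mu+\min\{\alpha_1+\alpha_2,\ \beta_1+\alpha_2,\ \beta_1+\beta_2\}+3\e_n.
\end{equation}

\subsection{The example}

Let each input be a pair of bits, $X_j=(A_j,B_j)$. In the first component $Y_1=A_1$, while $Z_1$ consists of one of the three bits $A_1$, $B_1$, $A_1\oplus B_1$ and a label that says which one it is. The label is uniform and independent of the input. The second component is the mirror image, with $Z_2=A_2$ and with $Y_2$ as the noisy output. Numbering the inputs $00,01,10,11$ as $1,2,3,4$ gives the channel in Fig.~2 of the corrected arXiv version of \cite{ggny}.

\begin{claim}\label{cl:uv}
For this channel with $R_0=0$, the sum capacity and Marton's sum rate both equal $\frac83$, while the UV sum rate is at least $\frac{44}{15}$.
\end{claim}

\begin{proof}
\emph{Upper bound.} In \eqref{eq:sum} take the middle term, and bound $\mu$ by the average of $I(W;Y)$ and $I(W;Z)$. The result is $3\e_n$ plus
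\[
s=\tfrac12I(W_1;Y_1)+\tfrac12I(W_1;Z_1)+\beta_1
\]
plus the mirror image of $s$ in the second component. So it suffices to show that $s\le\frac43$ for every $p_1$. Drop the subscript $1$, and for $K\to X\to Z$ put
\[
y(K)=H(A|K),\qquad z(K)=H(Z|K)-\log3=\tfrac13\big[H(A|K)+H(B|K)+H(A\oplus B|K)\big].
\]
The two bits $B$ and $A\oplus B$ determine $A$, and each has entropy at most one. Hence
\begin{equation}\label{eq:yz}
\tfrac23\,y(K)\le z(K)\le\tfrac13\,y(K)+\tfrac23 .
\end{equation}
The first inequality gives
\[
\beta=z(W)-z(V,W)+y(V,W)\le z(W)+\tfrac13y(V,W)\le z(W)+\tfrac13y(W).
\]
Also $I(W;Y)\le1-y(W)$ and $I(W;Z)\le1-z(W)$. With the second inequality in \eqref{eq:yz}, we get
\[
s\le1+\tfrac12z(W)-\tfrac16y(W)\le\tfrac43 .
\]

\emph{Achievability.} From now on let the four input bits be independent and uniform. In \eqref{eq:marton} take $W$ constant, $U=(A_1,B_2)$ and $V=(B_1,A_2)$. Then $I(U;V)=0$ and $I(U;Y)=I(V;Z)=1+\frac13$, so the sum rate $\frac83$ is attained.

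\emph{The UV bound.} Let $E_j$ be $A_j$ erased with probability $\frac45$, the erasures being independent of each other and of everything else. In \eqref{eq:uv} take $U=(A_1,B_2,E_2)$ and $V=(B_1,E_1,A_2)$. Then
\begin{align*}
I(U;Y)&=H(A_1)+I(B_2,E_2;Y_2)=1+\big(\tfrac15\cdot1+\tfrac45\cdot\tfrac13\big)=\tfrac{22}{15},\\
I(X;Z|U)&=I(X_1;Z_1|A_1)+H(A_2|B_2,E_2)=\tfrac23+\tfrac45=\tfrac{22}{15}.
\end{align*}
By symmetry $I(V;Z)=I(X;Y|V)=\frac{22}{15}$. So the pair $(\frac{22}{15},\frac{22}{15})$ satisfies \eqref{eq:uv}.
\end{proof}

\begin{remark}
The UVW outer bound \cite{nai11}, which allows a common message, has the constraints \eqref{eq:uv} when its auxiliary $W$ is constant. It is therefore loose for this channel too.
\end{remark}

\section{Capacity regions for the two classes of product channels}\label{sec:cap}

We now collect the inequalities of Section \ref{sec:uv} into an outer bound, and compare it with Marton's region.

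\subsection{The outer bound}

\begin{claim}\label{cl:outer}
For every triple in the capacity region of a product channel $\qmf_1\times\qmf_2$, there is a law $p_1(w_1,u_1,v_1,x_1)p_2(w_2,u_2,v_2,x_2)$ such that
\begin{align*}
R_0&\le\mu,\\
R_0+R_1&\le\mu+I(U_1;Y_1|W_1)+I(U_2;Y_2|W_2),\\
R_0+R_2&\le\mu+I(V_1;Z_1|W_1)+I(V_2;Z_2|W_2),\\
R_0+R_1+R_2&\le\mu+\min\{\alpha_1+\alpha_2,\ \beta_1+\alpha_2,\ \beta_1+\beta_2\}.
\end{align*}
\end{claim}

\begin{proof}
Since $d\ge0$, the four constraints follow, up to $3\e_n$, from \eqref{eq:f0}, from $\eqref{eq:f0}+\eqref{eq:f1}$, from $\eqref{eq:f0}+\eqref{eq:f2}$, and from \eqref{eq:sum}. The auxiliary alphabets can be bounded independently of $n$ (see the Appendix). By compactness we may pass to the limit along a subsequence, and for the same reason the region is closed.
\end{proof}

\subsection{The capacity regions}

\begin{theorem}\label{th:sd}
Suppose that $Y_1$ is a function of $X_1$ and $Z_2$ is a function of $X_2$. Then the capacity region of $\qmf_1\times\qmf_2$ equals Marton's region, and is the union over $p_1(w_1,v_1,x_1)p_2(w_2,u_2,x_2)$ of the triples with
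\begin{align*}
R_0&\le\mu,\\
R_0+R_1&\le I(W;Y)+H(Y_1|W_1)+I(U_2;Y_2|W_2),\\
R_0+R_2&\le I(W;Z)+I(V_1;Z_1|W_1)+H(Z_2|W_2),\\
R_0+R_1+R_2&\le\mu+I(V_1;Z_1|W_1)+H(Y_1|V_1,W_1)+I(U_2;Y_2|W_2)+H(Z_2|U_2,W_2).
\end{align*}
\end{theorem}

\begin{proof}
These are exactly the constraints \eqref{eq:marton} for the product law with $U_1=Y_1$ and $V_2=Z_2$, so the region is achievable. For the converse, note that the last bound equals $\mu+\beta_1+\alpha_2$. All four constraints then follow from Claim \ref{cl:outer}, since $I(U_1;Y_1|W_1)\le H(Y_1|W_1)$ and $I(V_2;Z_2|W_2)\le H(Z_2|W_2)$.
\end{proof}

\begin{theorem}\label{th:mc}
Suppose that $I(X_1;Z_1)\ge I(X_1;Y_1)$ for every $p(x_1)$ and $I(X_2;Y_2)\ge I(X_2;Z_2)$ for every $p(x_2)$. Then the capacity region of $\qmf_1\times\qmf_2$ equals Marton's region, and is the union over\footnote{In \cite[Theorem 3]{ggny} the letters $u$ and $v$ are interchanged in this distribution. The constraints there involve $U_1$ and $V_2$, as they do here.} $p_1(w_1,u_1,x_1)p_2(w_2,v_2,x_2)$ of the triples with
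\begin{align*}
R_0&\le\mu,\\
R_0+R_1&\le\mu+I(U_1;Y_1|W_1)+I(X_2;Y_2|W_2),\\
R_0+R_2&\le\mu+I(X_1;Z_1|W_1)+I(V_2;Z_2|W_2),\\
R_0+R_1+R_2&\le\mu+I(X_2;Y_2|W_2)+\min\{\alpha_1,\ I(X_1;Z_1|W_1)\},\\
R_0+R_1+R_2&\le\mu+I(X_1;Z_1|W_1)+\min\{\beta_2,\ I(X_2;Y_2|W_2)\}.
\end{align*}
\end{theorem}

\begin{proof}
For achievability, use \eqref{eq:marton} with $W'=(W,U_1,V_2)$, $U'=X_2$ and $V'=X_1$. Then $I(U';V'|W')=0$, and Marton's bound on $R_0$ is at least $\mu$. His bounds on $R_0+R_1$ and on the sum rate (the latter with $I(W';Y)$ in place of the minimum) are
\begin{align*}
I(U',W';Y)&=I(W;Y)+I(U_1;Y_1|W_1)+I(X_2;Y_2|W_2),\\
I(U',W';Y)+I(V';Z|W')&=I(W;Y)+\alpha_1+I(X_2;Y_2|W_2).
\end{align*}
These are at least the second and fourth bounds of the theorem. Symmetrically, his two remaining bounds are at least the third and fifth.

For the converse, apply the hypothesis for each value of $(V_1,W_1)$ to get
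\[
\beta_1\le I(V_1;Z_1|W_1)+I(X_1;Z_1|V_1,W_1)=I(X_1;Z_1|W_1).
\]
Likewise $\alpha_2\le I(X_2;Y_2|W_2)$. By data processing, then, setting $V_1=X_1$ and $U_2=X_2$ does not decrease any bound in Claim \ref{cl:outer}. The constraints that result are those of the theorem.
\end{proof}

\section{Conclusion}

The converse for both classes of product channels comes from a single path that joins the two receivers by exchanging one output letter at a time. The error $d(K)$ is constant along this path, so the mixed receiver at its midpoint can be used with the same auxiliary random variables as the two real ones. The endpoints give the sum rate constraints of the UVW bound. The midpoint gives the constraint $\mu+\beta_1+\alpha_2$, which settles the reversely semi-deterministic case and separates the capacity region from the UV bound.

\appendix[Cardinality bounds]

The argument is standard, and the bounds are those of \cite{nai11}. We use the support lemma \cite[Appendix C]{elk11}: any average of a continuous $\mathbb{R}^m$-valued function over a compact connected set of probability mass functions is also an average over at most $m$ points of that set.

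Fix a component and drop its index. Its law enters Claim \ref{cl:outer} only through $p(x)$ and the six numbers $H(T|K)$, where $T\in\{Y,Z\}$ and $K\in\{W,(U,W),(V,W)\}$. Applied to the laws $p(u,v,x|w)$, the lemma preserves all of these with $|\mathcal W|\le|\mathcal X|+5$. Next, for each $w$, apply it to the laws $p(x|u,w)$. This preserves $p(x|w)$, $H(Y|U,W=w)$ and $H(Z|U,W=w)$ with $|\mathcal U|\le|\mathcal X|+1$. Do the same for $V$, and take the new $U$ and $V$ conditionally independent given $(W,X)$. The laws on these bounded alphabets form a compact set, on which the bounds of Claim \ref{cl:outer} are continuous.

\end{document}
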